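# The Training Cost of Subgoal-based Exploration for One Hidden Goal under Known Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration strategies for sparse-reward navigation can be tuned on training environments, but every training interaction has a price. We ask how many interactions are needed when the dynamics are known and environments differ in the location of one hidden goal. The goal may be absent, and its distribution is arbitrary and unknown. The learner must predict, within $\varepsilon$, the performance of every $\tau$-step exploration strategy.

For every finite MDP in which a $\tau$-step agent can reliably visit $\Omega(\tau)$ states, we determine the minimax training cost up to polylogarithmic factors in the cost and, for stochastic dynamics, in $\varepsilon$. For deterministic dynamics and fixed $\varepsilon$, the answer is $\max_K (K+1)T(K)$, where $T(K)$ is the time needed to sweep an arbitrary $\tau$-step route described by only $K$ subgoals.

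In every two-dimensional gridworld with at least $\tau$ cells, known walls and moderate wind, the cost is $\tilde\Theta(\tau^2/\varepsilon^2)$. A polynomial-time algorithm attains it with training runs of at most $12\tau$ steps. On the open grid this is also the cost of finding one near-optimal list of subgoals. Methods that observe only scores with Gaussian noise of constant variance need $\Omega(\tau^3/\varepsilon^2)$ interactions there.

## 1 Introduction

Reinforcement learning (RL) agents receive little guidance in navigation tasks with sparse rewards. When many related tasks are available, one remedy is to learn where to look. Wang, Poloczek and Jiang (2023) represent an exploration strategy by an ordered list of *subgoals* and tune it on environments drawn from an unknown distribution. Their formulation charges for every training interaction and lets the learner choose the length and the number of replications of each run. They prove that their Bayesian optimization method is asymptotically near-optimal under a Gaussian process model. They do not bound the cost of training, and they choose the number of subgoals by a rule of thumb.

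We study both questions in a model patterned on their key and treasure tasks. As an illustration, consider a robot with $\tau$ steps to find an object on a large floor. An exhaustive search of the reachable area takes about $\tau^2$ steps. There are exponentially many routes, and about $\tau$ observed object locations are needed to choose among them. This suggests a training cost of $\tau^3$.

The true cost is $\tau^2$, up to logarithms. A few observed locations serve as subgoals that confine the search to a smaller region. Further locations are then cheaper to observe, and they confine the search again. In the plane, doubling the number of subgoals halves the search time, so each doubling costs the same. Learning the best strategy for a whole distribution therefore costs about as much as searching one environment exhaustively. We show that this trade-off between subgoals and search time determines the training cost far beyond the plane.

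### 1.1 Our Contributions

All results concern known dynamics and at most one hidden goal.

Theorem 1 bounds the minimax training cost from above and below in an arbitrary finite MDP, which may be stochastic and irreversible. If the test agent can reliably visit $\Omega(\tau)$ states, the bounds match up to polylogarithmic factors in cost and accuracy. The lower bound allows adaptive run lengths and any number of replications. Its proof turns an arbitrary low-cost learner into a subgoal scheme, so subgoals govern the cost even for learners that never use them.

Theorem 2 evaluates the cost in gridworlds and gives a polynomial-time learner. Theorem 3 shows that the score-only observation model of Wang et al. (2023) loses a factor of order $\tau$ on the open planar grid, up to logarithms.

## 2 Related Work

### 2.1 Subgoals and Meta-Reinforcement Learning

Subgoals and options have been analyzed through sample complexity (Brunskill and Li, 2014; Jonsson et al., 2026), hitting times (Al-Shedivat et al., 2018) and cover times (Jinnai et al., 2019). Tamar et al. (2022) and Rimon et al. (2022) bound the number of training *tasks* needed for Bayes-optimal behavior. We also charge for discovering what each task is. General latent MDPs require a number of episodes exponential in the number of contexts (Kwon et al., 2021), unless one adds structure such as separation (Chen et al., 2024). Our model is a special case in which the optimal polynomial can be identified.

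### 2.2 Search with Sparse Feedback

The closest model we know is the search-and-stop problem of Perrault et al. (2019). An object is hidden in a graph according to an unknown distribution, and the learner may abandon an instance and start another. They bound regret in the number of objects found.

For bandit classification with sparse rewards, Erez et al. (2024) show that the number of actions need not multiply the $\varepsilon^{-2}$ term, at the price of an additive polynomial term. Our bound has a similar two-term form. The main issue here is the true size of the additive term, which is the cost of discovering where the goal can be.

### 2.3 Compression, Advice and Coverage

Several of our tools have earlier sources. Describing a set by a few elements and a larger enclosing set is the idea behind containers (Balogh et al., 2015; Saxton and Thomason, 2015) and monotone compression (Ben-David et al., 2019). The latter work also relates compression to learnability. Miller and Pelc (2015) study trade-offs between advice and search time. Our sweeping cost is a coverage program like that of Al-Marjani et al. (2023).

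The gridworld algorithm is a form of zooming (Kleinberg et al., 2008). Its exponent $d/(d-1)$ reflects the connect-the-dots scaling of Arias-Castro et al. (2005). To our knowledge, the equivalence between a compression trade-off and the interaction cost of training is new, as are the resulting rates.

## 3 Problem Formulation

### 3.1 MDPs with a Hidden Goal

Fix a known *base MDP* with a finite state space $\mathcal S$ of size $S\ge2$, finitely many actions, and initial state $o$. An environment is indexed by $\xi\in\mathcal S\cup\{\bot\}$. It behaves like the base MDP until a transition enters $\xi$. At that moment the agent is told that it has found the goal. Afterwards, the dynamics and rewards may depend on $\xi$ in any known way. For example, the goal may be a key that opens a door. The *empty* environment $\bot$ has no goal.

The unknown distribution is a vector $\mu\ge0$ on $\mathcal S$ with total mass at most one. The remaining mass is on $\bot$.

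The test horizon is $\tau\ge24$, and the accuracy is $0<\varepsilon\le1/100$. Put $L=\ln(S\tau/\varepsilon)$. The symbol $\lesssim$ hides absolute constants, which in gridworlds may depend on the dimension. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $L$.

### 3.2 Exploration Strategies and Surrogate Models

Fix a maximum training run length $\bar\tau\ge\tau$. A *plan* $\pi$ is a deterministic, history-dependent policy with a stopping rule, lasting between $1$ and $\bar\tau$ steps. In the base MDP, let $\ell_\pi$ be its expected length, and let $v_\pi(y)$ be the probability that it enters $y$. A *test plan* lasts at most $\tau$ steps. Under deterministic dynamics we call it a *route* and identify it with the ordered list of states it enters. Define
$$
\|f\|=\max_{\text{test plans }\pi}\ \sum_y v_\pi(y)|f(y)|.
$$

An *$\varepsilon$-surrogate* is a goal distribution $\hat\mu$ with $\|\hat\mu-\mu\|\le\varepsilon$. To see what this provides, take any $\tau$-step agent and any payoff in $[0,1]$ determined by its transcript. Let $u_\xi$ be its expected payoff in environment $\xi$. Its performance is
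$$
u(\mu)=u_\bot+\sum_y\mu(y)(u_y-u_\bot).\tag{1}
$$
By coupling, $|u_y-u_\bot|$ is at most the probability that the agent enters $y$ in the base MDP. Hence $|u(\hat\mu)-u(\mu)|\le\|\hat\mu-\mu\|$.

A surrogate thus evaluates every subgoal design, shaping function and underlying RL algorithm at once, provided that learning and evaluation together take at most $\tau$ steps. Conversely, accuracy $\varepsilon$ for all agents and payoffs implies $\|\hat\mu-\mu\|\le2\varepsilon$. To see this, reward discoveries in $\{\hat\mu>\mu\}$, and then in its complement.

### 3.3 Training and Its Cost

The learner executes runs one after another. Each starts at $o$, either in a fresh environment drawn from $\mu$ or in a previously used one. Actions, lengths and replications are chosen adaptively. The cost is the total number of steps.

Let $\Lambda(\varepsilon)$ be the infimum of the worst-case expected cost over learners that, for every $\mu$, return an $\varepsilon$-surrogate with probability at least $9/10$. Define $\Lambda_{\rm opt}(\varepsilon)$ in the same way for returning a test plan whose probability of finding the goal is within $\varepsilon$ of the best. Optimizing a surrogate gives $\Lambda_{\rm opt}(\varepsilon)\le\Lambda(\varepsilon/2)$.

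### 3.4 Search Time with $K$ Subgoals

For $U\subseteq\mathcal S$, define
$$
c(U)=\min\Big\{\sum_\pi x_\pi\ell_\pi:\ x\ge0,\ \sum_\pi x_\pi v_\pi\ge1\text{ on }U\Big\},
$$
$$
\kappa(U)=\min\Big\{\sum_{\pi\text{ test}} x_\pi:\ x\ge0,\ \sum_{\pi\text{ test}} x_\pi v_\pi\ge1\text{ on }U\Big\},
$$
with value $\infty$ if infeasible. Thus $c(U)$ is the amortized number of steps needed to sweep $U$, and $\kappa(U)$ is the amortized number of test runs. Under deterministic dynamics, $\kappa(U)\le1$ means exactly that $U$ lies on a route.

A *$K$-subgoal scheme* assigns a search region $D(\theta)\subseteq\mathcal S$ to each list $\theta\in\mathcal S^K$. It *serves* $U$ if $U\subseteq\theta\cup D(\theta)$ for some $\theta$. For integers $j\ge1$ and $K\ge0$, let
$$
T_j(K)=\min\Big\{\max_\theta c(D(\theta)):\ D\text{ serves every }U\text{ with }\kappa(U)\le j\Big\}.
$$
This is the search time that remains when a low-level searcher makes the best possible use of $K$ subgoals. The function $T$ of the abstract is $T_1$. Finally, for $0<\alpha\le1$, set
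$$
\Psi_j=\max_{K\ge0}\,(K+1)\,T_j(K),\qquad \Phi(\alpha)=\max_{1\le j\le1/\alpha}\frac{\Psi_j}{j\alpha}.
$$
These quantities depend only on the base MDP and the horizons.

**Example 1 (Open grid).** On a route in $\mathbb Z^d$, place $K\le\tau$ evenly spaced subgoals and search within distance $\tau/K$ of each. The search region has volume $O(K^{1-d}\tau^d)$. Multiplying by $K$ gives $K^{2-d}\tau^d$, which is largest at $K=1$ for $d\ge3$ and is constant in $K$ for $d=2$.

## 4 Cost-Efficient Training by Doubling the Subgoals

### 4.1 The Algorithm

Call $F$ an *$a$-support* if $\|\mu\mathbf 1_{\mathcal S\setminus F}\|\le a$. The learner first finds such sets and then estimates the masses inside them. Appendix A.2 specifies each step.

> **Algorithm 1 (Subgoal doubling).** For $a=1/2,1/4,\dots$, down to the first value at most $\varepsilon/2$:
> 1. Let $R$ contain all states that a test plan can reach with non-negligible probability. Set $F=\varnothing$, and let $n$ be polylogarithmic.
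> 2. Sweep $R$ about $n$ times, up to logarithmic factors, in fresh environments.
> 3. Describe by subgoals those observed goals that few test runs could collect. Add the subgoals that are among these goals to $F$, and shrink $R$ to the associated search regions.
> 4. If $R\ne\varnothing$, double $n$ and return to Step 2. Otherwise, record $F$ as the support for accuracy $a$.
>
> Estimate $\mu$ on these supports, sweeping the finer ones less often.

### 4.2 Theoretical Analysis

We call the horizon *nondegenerate* if some set $U_0$ has $|U_0|\ge\tau/20$ and $\kappa(U_0)\le2$. In words, a randomized test agent can visit each of $\tau/20$ fixed states with probability at least one half.

**Theorem 1.** *There is an absolute constant $C$ such that, for every base MDP,*
$$
\frac{\Phi(80\varepsilon)}{CL^2}\ \le\ \Lambda(\varepsilon)\ \le\ CL^7\left[\Phi\Big(\frac{\varepsilon}{CL^2}\Big)+\frac{\tau^2}{\varepsilon^2}\right].
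$$
*If the horizon is nondegenerate, then also $\Lambda(\varepsilon)\ge\tau^2/(C\varepsilon^2)$.*

The upper bound uses each environment for a single run, whereas the lower bounds allow replication. For deterministic dynamics, the rescaling of $\varepsilon$ can be removed.

**Corollary 1.** *Suppose that the base MDP is deterministic and the horizon is nondegenerate. Then*
$$
\Lambda(\varepsilon)=\tilde\Theta\big(\Phi(\varepsilon)+\tau^2/\varepsilon^2\big).
$$
*For fixed $\varepsilon$, both $\Lambda(\varepsilon)$ and $\Lambda_{\rm opt}(\varepsilon)+\tau^2$ are*
$$
\tilde\Theta\Big(\max_{K\ge0}\,(K+1)\,T_1(K)\Big).
$$

The formula is a maximum over $K$. Every number of subgoals imposes its own lower bound, and Algorithm 1 meets them all by passing through successive scales.

## 5 Gridworlds with Walls and Wind

A *gridworld* is a finite connected subgraph of $\mathbb Z^d$, $d\ge2$, containing $o=0$. Missing edges are walls. A move along an edge succeeds with probability at least $2/3$. Otherwise, the agent stays or moves to another neighbor. An action that resets to $o$ is also permitted. The *open grid* is $\{-\tau,\dots,\tau\}^d$ without interior walls or wind.

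**Theorem 2.** *Let $\bar\tau\ge12\tau$.*

*(a) In every gridworld,*
$$
\Lambda(\varepsilon)=\tilde O\big(\tau^d\varepsilon^{-d/(d-1)}+\tau^2\varepsilon^{-2}\big),
$$
*and a learner attaining this bound runs in expected time polynomial in $S$, $\tau$ and $1/\varepsilon$.*

*(b) This bound is tight up to powers of $L$ on the open grid. For $d=2$, it is tight in every gridworld with at least $\tau$ cells.*

*(c) On the open grid, $\Lambda_{\rm opt}(\varepsilon)\gtrsim\tau^d/\varepsilon+\tau^2/\varepsilon^2$. Hence $\Lambda_{\rm opt}(\varepsilon)$ is $\tilde\Theta(\tau^2/\varepsilon^2)$ for $d=2$, and is $\tilde\Theta(\tau^d)$ for every $d\ge2$ at fixed $\varepsilon$.*

On the open grid at fixed accuracy, training thus costs one exhaustive search, up to logarithms. This depends on the geometry. In an undirected complete binary tree with $S\ge4\tau$ states and $\tau\ge2\log_2S$, one exhaustive search takes fewer than $2S$ steps. Yet any $\lfloor\tau/(2\log_2S)\rfloor$ states lie on a route, so Lemma 7 below and Theorem 1 give $\Lambda(\varepsilon)=\tilde\Omega(S\tau)$.

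We next consider the observation model used by Wang et al. (2023). In a *score-only evaluation*, the learner chooses an agent, a transcript payoff in $[0,1]$, a length $\tau'$ and a replication count $q\ge1$. It pays $q\tau'$ and observes $u(\mu)$ plus independent centered Gaussian noise. The noise variance may depend on these choices, but it does not depend on $\mu$ and is at least $\sigma^2$. Their variance $\sigma_{\rm env}^2+\sigma_{\rm rep}^2/q$ has this form.

**Theorem 3.** *On the two-dimensional open grid, suppose that a learner uses only score-only evaluations and, for every $\mu$, returns an $\varepsilon$-optimal route with probability at least $9/10$. Its worst-case expected cost is $\Omega(\sigma^2\tau^3/\varepsilon^2)$.*

## 6 Conclusion and Future Work

With known dynamics and one hidden goal, the cost of learning to explore is governed by how quickly additional subgoals reduce search time. Three questions remain.

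- **Richer environments.** Our results do not cover unknown random walls or several interacting hidden objects.
- **Selection at high accuracy.** For $d\ge3$, we have not determined the dependence of $\Lambda_{\rm opt}$ on $\varepsilon$.
- **Computation.** The learner of Theorem 1 need not be computationally efficient. In gridworlds the surrogate is learned efficiently, but optimizing it is an orienteering problem (Blum et al., 2007), which we do not address.

## References

- A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Active coverage for PAC reinforcement learning. COLT, 2023.
- M. Al-Shedivat, L. Lee, R. Salakhutdinov, E. Xing. On the complexity of exploration in goal-driven navigation. arXiv:1811.06889, 2018.
- E. Arias-Castro, D. Donoho, X. Huo, C. Tovey. Connect the dots: how many random points can a regular curve pass through? *Adv. Appl. Probab.*, 2005.
- J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.
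- S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.
- A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. Comput.*, 2007.
- E. Brunskill, L. Li. PAC-inspired option discovery in lifelong reinforcement learning. ICML, 2014.
- F. Chen, C. Daskalakis, N. Golowich, A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920, 2024.
- L. Erez, A. Cohen, T. Koren, Y. Mansour, S. Moran. Fast rates for bandit PAC multiclass classification. NeurIPS, 2024.
- Y. Jinnai, J. W. Park, D. Abel, G. Konidaris. Discovering options for exploration by minimizing cover time. ICML, 2019.
- A. Jonsson, E. Kaufmann, G. Tedeschi, L. Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.
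- R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. NeurIPS, 2021.
- A. Miller, A. Pelc. Tradeoffs between cost and information for rendezvous and treasure hunt. *J. Parallel Distrib. Comput.*, 2015.
- P. Perrault, V. Perchet, M. Valko. Finding the bandit in a graph: sequential search-and-stop. AISTATS, 2019.
- Z. Rimon, A. Tamar, G. Adler. Meta reinforcement learning with finite training tasks: a density estimation approach. NeurIPS, 2022.
- D. Saxton, A. Thomason. Hypergraph containers. *Invent. Math.*, 2015.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
- A. Tamar, D. Soudry, E. Zisselman. Regularization guarantees generalization in Bayesian reinforcement learning through algorithmic stability. AAAI, 2022.
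- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Y. Wang, M. Poloczek, D. R. Jiang. Dynamic subgoal-based exploration via Bayesian optimization. *TMLR*, 2023. arXiv:1910.09143.

## A Proofs

### A.1 Preliminary Results

The functions $c$ and $\kappa$ are monotone and subadditive, and $\kappa(U)\ge1$ for nonempty $U$. Their definitions and the inequality $\sum_yv_\pi(y)\le\ell_\pi$ give
$$
|U|\le c(U)\le\tau\kappa(U),\qquad \sum_{y\in U}|f(y)|\le\kappa(U)\|f\|\tag{2}
$$
whenever the right sides are finite. The function $T_j$ is nonincreasing. It vanishes for $K\ge j\tau$, because the list can then name every element of $U$. The function $\Phi$ is also nonincreasing.

**Lemma 1.** *Let $\nu\ge0$ have mass at most one, and let $0<x\le1$. If $\nu(U)\le x\kappa(U)$ for all $U$, then $\|\nu\|\le x(1+\ln(1/x))$.*

*Proof.* For a test plan $\pi$, we have $\kappa(\{v_\pi\ge t\})\le1/t$. Hence
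$$
\sum_yv_\pi(y)\nu(y)=\int_0^1\nu(v_\pi\ge t)\,dt\le\int_0^1\min(1,x/t)\,dt=x(1+\ln(1/x)).\qquad\square
$$

**Lemma 2.** *If $c(R)<\infty$ and $n>0$, the learner can generate independent counts $N(y)\sim\mathrm{Poisson}(n\mu(y))$, $y\in R$, at expected cost at most $nc(R)$. We call this sampling $R$ at depth $n$.*

*Proof.* Let $x$ attain $c(R)$. Independently for each $\pi$, run $\pi$ in $\mathrm{Poisson}(nx_\pi)$ fresh environments, stopping upon discovery. Retain each discovery at $y\in R$ with probability $1/\sum_\pi x_\pi v_\pi(y)$. The claim follows from Poisson thinning. $\square$

The same construction works with any feasible $x$, at the corresponding cost.

**Lemma 3.** *Let $k=\lceil\log_2(2/\varepsilon)\rceil$. Suppose that, for $1\le i\le k$, we have a $2^{-i}$-support $F_i$ with $c(F_i)\le B\tau2^i$. Then an $\varepsilon$-surrogate can be obtained with probability at least $19/20$, at expected cost $O(BL^4\tau^2/\varepsilon^2)$.*

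*Proof.* Put $G_i=F_i\setminus\bigcup_{l<i}F_l$, so that $\|\mu\mathbf 1_{G_i}\|\le2^{1-i}$. Sample $G_i$ at depth $n_i=C_1L^3\tau2^{-i}/\varepsilon^2$. The total cost is as claimed.

Let $t=\ln(40S)$. By Bernstein's inequality, with probability at least $19/20$,
$$
|N(y)-n_i\mu(y)|\le\sqrt{2tn_i\mu(y)}+t\qquad\text{for all }i\text{ and all }y\in G_i.
$$
Let $\hat\mu(y)$ be the smallest nonnegative value satisfying this inequality in place of $\mu(y)$. Set $\hat\mu=0$ outside the sets $G_i$. If the total mass exceeds one, return zero instead.

On the displayed event, $\hat\mu\le\mu$, and $\mu(y)-\hat\mu(y)\lesssim\sqrt{L\mu(y)/n_i}+L/n_i$ on $G_i$. Cauchy–Schwarz and $\sum_yv_\pi(y)\le\tau$ give
$$
\|(\hat\mu-\mu)\mathbf 1_{G_i}\|\lesssim\sqrt{\frac{L\tau2^{1-i}}{n_i}}+\frac{L\tau}{n_i}.
$$
Since $2^i\le4/\varepsilon$ and $k\lesssim L$, this is at most $\varepsilon/(2k)$ for large $C_1$. The remaining states lie outside $F_k$ and contribute at most $\varepsilon/2$. $\square$

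### A.2 Proof of the Upper Bound in Theorem 1

We use the convex distance inequality of Talagrand (1995). If $Y=(Y_1,\dots,Y_n)$ has independent coordinates, then
$$
\mathbb P(Y\in A)\,\mathbb P\big(d_T(Y,A)\ge t\big)\le e^{-t^2/4},
$$
where
$$
d_T(y,A)=\sup_{w\ge0,\ |w|_2=1}\ \inf_{y'\in A}\sum_lw_l\mathbf 1\{y_l\ne y'_l\}.
$$

The next lemma implements Steps 2 and 3 of Algorithm 1. Fix $\alpha=2^{-b}$, with $b\ge0$ an integer, and fix $0<\delta\le1/2$. Put
$$
\eta=\frac1{b+1},\qquad \Gamma=32\eta^{-2}\ln(2S/\delta^2).
$$

**Lemma 4.** *Let $\kappa(R)<\infty$, and let $n\ge\Gamma$ be an integer. At expected cost at most $(b+1)nc(R)$, the learner either aborts or produces $Q,F\subseteq R$ with*
$$
c(Q)\le\frac{(b+1)\Gamma\,\Phi(\alpha)}n,\qquad\kappa(F)\le\frac2\alpha,
$$
*and with $Q=\varnothing$ if $n\ge\Gamma\tau/\alpha$. With probability at least $1-2(b+1)\delta$, it does not abort and*
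$$
\mu(U)\le15\alpha\kappa(U)\qquad\text{for every }U\subseteq R\setminus(Q\cup F).\tag{3}
$$

*Proof.* Sample $R$ at depth one. Report $y$ if the total count is one and occurs at $y$. Otherwise, report $\bot$. Each $y\in R$ is reported with probability $\nu(y)=e^{-\mu(R)}\mu(y)$. A *batch* consists of $n$ independent reports, always taken from the original set $R$. In this proof, $N(U)$ is the number of reports of a batch that lie in $U$.

For $0\le i\le b+1$, put
$$
j_i=2^{b-i},\qquad m_i=n\alpha j_i,\qquad \beta_i=n\alpha(1+\eta)^i,\qquad K_i=\lfloor m_i/\Gamma\rfloor.
$$
Note that $n\alpha\le\beta_i\le en\alpha$. For $i\le b$, fix a scheme $D_i$ attaining $T_{j_i}(K_i)$.

**The procedure.** Start with $R_0=R$. In round $i$, draw a fresh batch and choose $U_i\subseteq R_i$ maximizing $N(U)-\beta_i\kappa(U)$. Abort if $\kappa(U_i)>j_i$. Otherwise, choose $\theta_i$ with $U_i\subseteq\theta_i\cup D_i(\theta_i)$, and set
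$$
R_{i+1}=R_i\setminus\big((\theta_i\cap U_i)\cup D_i(\theta_i)\big).
$$
Stop after this round if $K_i=0$ or $i=b$. Return
$$
Q=R\cap\bigcup_iD_i(\theta_i),\qquad F=\bigcup_i(\theta_i\cap U_i).
$$

**Size of the output.** We have $\kappa(F)\le\sum_ij_i\le2/\alpha$. Moreover,
$$
c(D_i(\theta_i))\le\frac{\Phi(\alpha)j_i\alpha}{K_i+1}\le\frac{\Gamma\Phi(\alpha)}n .
$$
If $n\ge\Gamma\tau/\alpha$, then $K_i\ge j_i\tau$. Every search region then has cost zero and is empty.

**An invariant.** For a fixed $R'\subseteq R$, define two events for a batch:
$$
A_i(R')=\{N(U)\le\beta_i\kappa(U)\text{ for all }U\subseteq R'\},
$$
$$
E_i(R')=\{N(U)\ge\beta_i\kappa(U)\text{ for some }U\subseteq R'\text{ with }\kappa(U)>j_i\}.
$$
Write $\mathbb P'$ for probability over an independent batch. We maintain
$$
\mathbb P'(E_i(R_i))\le\delta.\tag{4}
$$
For $i=0$ the event is impossible, because $\beta_0j_0=n$.

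Suppose that (4) holds at the start of round $i$. Comparison with the empty set gives $N(U_i)\ge\beta_i\kappa(U_i)$. The round therefore aborts with probability at most $\delta$.

If it does not abort, $R_{i+1}$ is disjoint from $U_i$. For $U\subseteq R_{i+1}$, compare $U_i$ with $U_i\cup U$. Maximality and subadditivity give $N(U)\le\beta_i\kappa(U)$. Thus the observed batch lies in $A_i(R_{i+1})$.

Given $R_i$, there are at most $(2S)^{K_i}$ candidates for $R_{i+1}$. Take a union bound over the candidates $R'$ with $\mathbb P'(A_i(R'))<\delta(2S)^{-K_i}$. Except with a further probability $\delta$, we obtain
$$
\mathbb P'(A_i(R_{i+1}))\ge\delta(2S)^{-K_i}.\tag{5}
$$

Now take any batch in $E_{i+1}(R_{i+1})$, with witness $U$, and put $M=N(U)$. Then $M\ge\beta_{i+1}\kappa(U)>m_i/2$. Every batch in $A_i(R_{i+1})$ has at most $M/(1+\eta)$ reports in $U$. It must therefore differ from the first batch in at least $\eta M/2$ of the $M$ coordinates that the first batch has in $U$. Giving these coordinates weight $M^{-1/2}$ shows that the convex distance is at least $\eta\sqrt M/2$.

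If $K_i\ge1$, Talagrand's inequality and (5) yield
$$
\mathbb P'(E_{i+1}(R_{i+1}))\le\delta^{-1}(2S)^{m_i/\Gamma}e^{-\eta^2m_i/32}=\delta^{-1}\delta^{2m_i/\Gamma}\le\delta .
$$
This proves (4) at index $i+1$.

**The discarded states.** If the procedure stops with $K_i=0$, put $l=i$. In that case the single region of $D_i$ contains every $y$ with $\kappa(\{y\})\le j_i$. Otherwise, put $l=b+1$, so that $j_l=1/2$.

In both cases (4) holds at index $l$, and $m_l\ge\Gamma/2$. Also, every nonempty $U\subseteq R\setminus(Q\cup F)$ satisfies $U\subseteq R_l$ and $\kappa(U)>j_l$.

Suppose that such a set has $n\nu(U)\ge2\beta_l\kappa(U)$. Then $n\nu(U)\ge\Gamma\ge32$. Chebyshev's inequality gives $\mathbb P'(N(U)\ge n\nu(U)/2)\ge7/8$, contradicting (4). Therefore
$$
\mu(U)\le e\nu(U)\le2e^2\alpha\kappa(U)\le15\alpha\kappa(U).\qquad\square
$$

We now construct an $a$-support for $a\in[\varepsilon/4,1/2]$. Let $\alpha$ be the largest power of two at most $a/(C_2L^2)$. Put $\delta=1/(C_3L^3)$ and $H=\lceil\log_2(\tau/\alpha)\rceil+1$. Then $b,H\lesssim L$ and $\Gamma\lesssim L^3$.

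Start from $R=\{y:\kappa(\{y\})\le1/\alpha\}$, which has $c(R)\le T_{1/\alpha}(0)\le\Phi(\alpha)$. Apply Lemma 4 with $n=2^h\lceil\Gamma\rceil$ for $h=0,\dots,H-1$, each time replacing $R$ by $Q$. Each call has expected cost at most $2(b+1)^2\Gamma\Phi(\alpha)$, and the last returns $Q=\varnothing$. The total expected cost is $O(L^6\Phi(\alpha))$.

Let $F$ be the union of the $H$ sets that the lemma calls $F$. By (2),
$$
c(F)\le2H\tau/\alpha\lesssim L^3\tau/a.
$$
Every state outside $F$ was either excluded initially or discarded in one of the calls. A nonempty set of initially excluded states has $\kappa>1/\alpha$ and mass at most one. So if all calls succeed, (3) gives
$$
\mu(U\setminus F)\le16H\alpha\kappa(U)\qquad\text{for every }U.
$$
By Lemma 1, $F$ is an $a$-support when $C_2$ is large.

Do this for $a=2^{-1},\dots,2^{-k}$, returning $\hat\mu=0$ after any abort. For large $C_3$, the total failure probability is at most $1/20$. Lemma 3 with $B=O(L^3)$ completes the proof. $\square$

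### A.3 Proof of the Lower Bounds in Theorem 1

Fix any learner with worst-case expected cost at most $\Lambda$. For a set of states $\theta$ and a number $p>0$ with $p(|\theta|+1)\le1/2$, let $\mathbb P_\theta$ be the law of its output under $\mu=p\mathbf 1_\theta$. Under this $\mu$, let $n_\theta(y)$ be the expected number of runs that take place in empty environments and enter $y$. Define
$$
D_p(\theta)=\{y:n_\theta(y)\ge1/(20p)\}.
$$

**Lemma 5.** *We have $c(D_p(\theta))\le20p\Lambda$. For $y\notin\theta$,*
$$
\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta\cup\{y\}})\le2p\,n_\theta(y),
$$
*which is at most $1/10$ if $y\notin D_p(\theta)$.*

*Proof.* At the start of a run, condition on the past, the learner's randomness and all environment labels. A run in an empty environment then executes a fixed plan in the base MDP. Let $x_\pi$ be the expected number of such runs with plan $\pi$. Then $n_\theta=\sum_\pi x_\pi v_\pi$ and $\sum_\pi x_\pi\ell_\pi\le\Lambda$. The weights $20p\,x$ prove the first claim.

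For the second, independently relabel each empty environment as $y$ with probability $p/(1-p|\theta|)\le2p$. This produces the distribution $p\mathbf 1_{\theta\cup\{y\}}$. The original and modified executions can be coupled to agree until the original one enters $y$ in a relabeled environment. This happens with probability at most $2p\,n_\theta(y)$. $\square$

**Extracting a subgoal scheme.** Suppose that the learner returns $\varepsilon$-surrogates, and let $j\le1/(80\varepsilon)$.

First take $p=3j\varepsilon$. If $\kappa(\{y\})\le j$, then by (2) a successful output estimates $\mu(y)$ within $j\varepsilon$. Hence $\mathrm{TV}(\mathbb P_\varnothing,\mathbb P_{\{y\}})\ge4/5$, and $y\in D_p(\varnothing)$. This gives
$$
T_j(0)\le60j\varepsilon\Lambda.\tag{6}
$$

Next take an integer $k\ge1$ and $p=20j\varepsilon/k$, so that $p(k+1)\le1/2$. Let $W$ satisfy $\kappa(W)\le j$ and $|W|\ge2k$. By (2), a successful output has error at least $p/2$ on at most $k/10$ states of $W$.

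Choose a uniform $k$-subset $\theta$ of $W$, and then a uniform $y\in W\setminus\theta$. Given $\theta$, the state $y$ is uniform on at least $k$ states. Given $\theta\cup\{y\}$, it is uniform on $k+1$ states. Averaging over these choices gives
$$
\mathbb E\,\mathbb P_\theta\big(\hat\mu(y)\ge p/2\big)\le\tfrac15,\qquad
\mathbb E\,\mathbb P_{\theta\cup\{y\}}\big(\hat\mu(y)\ge p/2\big)\ge\tfrac45 .
$$
The expected total variation distance is thus at least $3/5$. By Lemma 5, $y\in D_p(\theta)$ with probability at least $1/2$. Consequently, some $\theta\cup D_p(\theta)$ contains at least half of $W$.

Given $U$ with $\kappa(U)\le j$, apply this repeatedly to its uncovered part. After at most $\lceil\log_2S\rceil$ applications, fewer than $2k$ states remain, and we name them directly.

Put $g=\lceil\log_2S\rceil+2$. Consider the scheme that splits a list of length $gk$ into $g$ blocks and returns the union of $D_p$ over their sets of entries. We have shown that it serves every $U$ with $\kappa(U)\le j$. Therefore
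$$
T_j(gk)\le400gj\varepsilon\Lambda/k.\tag{7}
$$

For $K<g$, use (6). For $K\ge g$, use (7) with $k=\lfloor K/g\rfloor$, noting that $K+1\le2gk$. We obtain $\Psi_j\le800g^2j\varepsilon\Lambda$, and hence $\Phi(80\varepsilon)\lesssim L^2\Lambda$.

**The estimation term.** We use Assouad's lemma with Pinsker's inequality (Tsybakov, 2009). Let $\omega$ be uniform on $\{0,1\}^m$, and let $\omega^i$ denote $\omega$ with coordinate $i$ flipped. For a nonempty index set $I$, let $\overline{\mathrm{KL}}$ be the average of $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})$ over $\omega$ and $i\in I$. The expected fraction of coordinates of $I$ on which any estimator errs is at least
$$
\tfrac12\Big(1-\sqrt{\overline{\mathrm{KL}}/2}\Big).
$$
In particular, recovering three quarters of these coordinates with probability $9/10$ requires
$$
\overline{\mathrm{KL}}\gtrsim1.\tag{8}
$$

Take $m$ disjoint pairs of states, and put $\rho=96\varepsilon\le1$. In pair $i$, the bit $\omega_i$ selects a *preferred* state of mass $(1+\rho)/(6m)$. The other state has mass $1/(6m)$. Call this distribution $\mu_\omega$. Its total mass is at most $1/2$.

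**Lemma 6.** *A learner that, for every $\omega$, recovers three quarters of $\omega$ with probability at least $9/10$ has worst-case expected cost $\Lambda\gtrsim m^2/\varepsilon^2$.*

*Proof.* The conditional law of an observation depends on $\omega$ only when a paired state $z$ is entered for the first time in an environment whose goal has not been found. If $V$ is the set previously entered in that environment, the conditional probability of discovery is
$$
\lambda=\frac{\mu_\omega(z)}{1-\mu_\omega(V)}\in\Big[\frac1{6m},\frac2{3m}\Big].
$$
Flipping $\omega_i$ changes $\lambda$ by $O(\rho/m)$ if $z$ belongs to pair $i$, and by $O(\rho/m^2)$ otherwise. On the displayed interval,
$$
\mathrm{KL}\big(\mathrm{Ber}(\lambda)\|\mathrm{Ber}(\lambda')\big)\le18m(\lambda-\lambda')^2.
$$
Summed over $i$, each step therefore contributes $O(\rho^2/m)$. The chain rule gives $\overline{\mathrm{KL}}\lesssim\Lambda\rho^2/m^2$, and (8) proves the claim. $\square$

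If the horizon is nondegenerate, form $m=\lfloor|U_0|/2\rfloor\gtrsim\tau$ pairs in $U_0$. By (2), an $\varepsilon$-surrogate has total error at most $2\varepsilon$ on $U_0$. Each pair that it misorders or ties contributes at least $\rho/(6m)$, so there are at most $m/8$ such pairs. Lemma 6 completes the proof of Theorem 1. $\square$

### A.4 Proof of Corollary 1

Let $\kappa(U)\le j$. By (2), every $W\subseteq U$ has at least $|W|/j$ of its states on one route. Greedy selection therefore covers $U$ by $O(jL)$ routes.

For $j'\le j$, it follows that $U$ is a union of $t=O(jL/j')$ sets with $\kappa\le j'$. Concatenating lists gives $T_j(K)\le t\,T_{j'}(\lfloor K/t\rfloor)$, so $\Psi_j\le t^2\Psi_{j'}$. Applying this with $j'=\lfloor1/\alpha\rfloor$ whenever $j>1/\alpha$ yields
$$
\Phi(\alpha')\lesssim L^2(\alpha/\alpha')^2\,\Phi(\alpha)\qquad(0<\alpha'\le\alpha\le1).
$$
Together with Theorem 1, this proves the first assertion.

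Nondegeneracy provides a route with $s\ge\tau/40$ distinct states. Taking $K=\lfloor s/2\rfloor$ and using $c(D)\ge|D|$ gives $\Psi_1\ge s^2/4$. Since $\Phi(1)=\Psi_1$, we obtain $\Lambda(\varepsilon)=\tilde\Theta(\Psi_1)$ and $\Lambda_{\rm opt}(\varepsilon)+\tau^2=\tilde O(\Psi_1)$ for fixed $\varepsilon$.

For the remaining bound, consider a learner of cost $\Lambda$ that returns an $\varepsilon$-optimal route $\hat\gamma$. We repeat the extraction argument with $j=1$ and the regions
$$
D'_p(\theta)=D_p(\theta)\cup\{y:\mathbb P_\theta(y\in\hat\gamma)\ge1/10\}.
$$
Weighting each route by ten times its output probability shows that $c(D'_p(\theta))\le20p\Lambda+10\tau$. If $y\notin\theta\cup D'_p(\theta)$, Lemma 5 gives $\mathbb P_{\theta\cup\{y\}}(y\in\hat\gamma)\le1/5$.

For $p=3\varepsilon$, a successful route must contain a reachable single atom. Hence $D'_p(\varnothing)$ contains every state that lies on a route.

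For $p=20\varepsilon/k$ and $W$ contained in a route, a successful output misses at most $k/20$ states of $\theta\cup\{y\}$. Thus $\mathbb E\,\mathbb P_{\theta\cup\{y\}}(y\in\hat\gamma)\ge17/20$. Again, $y\in D'_p(\theta)$ with probability at least $1/2$.

The bounds (6) and (7) follow with an additional $O(L\tau)$. Since $T_1(K)=0$ for $K\ge\tau$, we conclude that $\Psi_1\lesssim L^2\varepsilon\Lambda+L\tau^2$. $\square$

### A.5 Proof of Theorem 2

**Part (a).** Let $B(Z,r)$ be the set of cells within graph distance $r$ of $Z$. A ball of radius $r\ge1$ around one cell contains $O(r^d)$ cells. We first show that
$$
c(R)\lesssim s+\tau\quad\text{if }R\subseteq B(o,\tau)\text{ lies in a connected set of }s\text{ cells.}\tag{9}
$$
We may assume $s\ge2$. Traverse a spanning tree of the connected set, and cut this walk into $O(1+s/\tau)$ pieces of length at most $\tau-2$. For each piece that meets $R$, travel from $o$ to its first cell in $R$, stepping out and back if that cell is $o$. Then follow the rest of the piece. Each resulting walk has length at most $2\tau$.

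Under wind, steering toward the next cell decreases the distance to it by at least $1/3$ per step in expectation. The walk therefore takes at most $6\tau$ expected steps, and it is completed within $12\tau$ steps with probability at least $1/2$. Giving each truncated plan weight two proves (9). The visit probabilities needed in Lemma 2 can be computed by dynamic programming over time, position and progress along the walk.

To find an $a$-support, put
$$
H=\lceil\log_2\tau\rceil,\qquad r_i=2^{H-i},\qquad w=60L^2\tau/a,\qquad n_i=w/r_i.
$$
Start with $Z_0=\{o\}$ and $R_0=B(o,\tau)$. For $i=1,\dots,H$, sample $R_{i-1}$ at depth $n_i$, and let $Z_i$ be the set of cells with positive count. Abort if $|Z_i|>2n_i$, which has probability at most $e^{-n_i/3}\le e^{-20L^2}$. Otherwise, set
$$
R_i=R_{i-1}\cap B(Z_i,r_i).
$$
Return $F=R_H$.

*Accuracy.* Except with probability $Se^{-10L}$, every cell $y$ discarded at stage $i$ satisfies
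$$
\mu\big(R_{i-1}\cap B(y,r_i)\big)\le10L/n_i,
$$
because this ball received no sample.

The cells entered in a $\tau$-step run lie on a tree with at most $\tau$ edges, even with resets. They can therefore be split into at most $3\tau/r_i$ sets of diameter at most $r_i$. Each set contains at most $10L/n_i$ of the mass discarded at stage $i$. The run thus loses at most $30L\tau/w$ per stage, and at most $a$ over all $H\le2L$ stages. Hence $F$ is an $a$-support.

*Cost.* Every cell of $Z_i$ is within distance $2r_i$ of $Z_{i-1}$. Joining these cells by shortest paths gives a connected set of $O(Lw)$ cells. Add the balls of radius $r_i$ around $Z_i$ and apply (9), or apply (9) to $R_0$ itself. This gives
$$
c(R_i)\lesssim Lw+\min(\tau^d,\,n_ir_i^d).
$$
In particular, $c(F)\lesssim L^3\tau/a$. Since $n_{i+1}=2n_i\le w$, the expected cost of stage $i+1$ is at most a constant times
$$
Lw^2+\min\Big(\frac{\tau^dw}{r_i},\ w^2r_i^{d-2}\Big)\le Lw^2+\tau^d\Big(\frac w\tau\Big)^{d/(d-1)}.
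$$
Here the minimum is bounded by the geometric mean with weights $(d-2)/(d-1)$ and $1/(d-1)$.

Run this procedure for each of the $O(L)$ accuracies in Lemma 3, returning zero after any abort. The total failure probability is below $1/20$. Lemma 3 then gives the stated cost. All covers used are explicit, so the expected running time is polynomial.

**Part (b).** In a gridworld with at least $\tau$ cells, the first $\lfloor\tau/6\rfloor$ steps of a depth-first traversal enter at least $\tau/20$ distinct cells. Under wind, this walk is completed within $\tau$ steps with probability at least $1/2$. The horizon is therefore nondegenerate, and $\Lambda(\varepsilon)\gtrsim\tau^2/\varepsilon^2$. This settles $d=2$. For the other term we use a counting argument.

**Lemma 7.** *Suppose that there are $M$ disjoint sets of $v\ge4$ states each, and that every transversal has $\kappa\le j$. Then $\Psi_j\ge M^2v/(4\log_2S)$.*

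*Proof.* Let $K=\lfloor M/\log_2S\rfloor$ and $T=T_j(K)$. An optimal scheme has at most $2^M$ lists. By (2), each set $\theta\cup D(\theta)$ has at most $K+T$ states. By the arithmetic–geometric mean inequality, it contains at most $((K+T)/M)^M$ of the $v^M$ transversals. Hence $K+T\ge Mv/2$. Since $K\le M\le Mv/4$, we have $T\ge Mv/4$. Multiply by $K+1\ge M/\log_2S$. $\square$

On the open grid, put
$$
m=\lfloor(80\varepsilon)^{-1/(d-1)}\rfloor,\qquad s=\lfloor\tau/(3dm)\rfloor.
$$
If $s<2$, then $\tau\lesssim\varepsilon^{-1/(d-1)}$. In that case $\tau^d\varepsilon^{-d/(d-1)}\lesssim\tau^2\varepsilon^{-2}$, and we are done.

Otherwise, partition $\{1,\dots,ms\}^d$ into $m^d$ cubes of side $s$. One chosen cell in each cube of a row can be visited in at most $(2d+1)ms\le\tau$ steps. Every transversal therefore has $\kappa\le m^{d-1}\le1/(80\varepsilon)$. Lemma 7 gives
$$
\Phi(80\varepsilon)\gtrsim m^{2d}s^d/L\gtrsim\tau^d\varepsilon^{-d/(d-1)}/L.
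$$
Theorem 1 completes part (b).

**Part (c).** Let $Y=B(o,\tau)\setminus\{o\}$. Then $|Y|\gtrsim\tau^d$ and $|Y|\ge2\tau^2$. Put mass $p=2\varepsilon$ on a single cell $y\in Y$. An $\varepsilon$-optimal route must contain $y$, so Lemma 5 gives
$$
9/10\le\mathbb P_\varnothing(y\in\hat\gamma)+4\varepsilon\,n_\varnothing(y).
$$
Summing over $Y$ yields $9|Y|/10\le\tau+4\varepsilon\Lambda$. Hence $\Lambda\gtrsim\tau^d/\varepsilon$.

For the second term, take $m=\lceil\tau/2\rceil$ and use $\mu_\omega$ on the pairs
$$
\{(i,i-1,0,\dots,0),\ (i-1,i,0,\dots,0)\},\qquad1\le i\le m.\tag{10}
$$
A staircase route along the diagonal visits all $m$ preferred cells. No route visits more than $m$ paired cells, since they all have odd coordinate sum.

A route with $k$ preferred cells consequently loses at least $\rho(m-k)/(6m)$. An $\varepsilon$-optimal route thus misses at most $m/16$ preferred cells and contains at most $m/16$ other paired cells. Declare the first cell of a pair preferred exactly when it lies on the route. This recovers $\omega$ with at most $m/8$ errors, and Lemma 6 gives $\Lambda\gtrsim\tau^2/\varepsilon^2$. $\square$

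### A.6 Proof of Theorem 3

Use the distributions $\mu_\omega$ on the pairs (10), and let $I=\{i:m/2<i\le m\}$. As above, an $\varepsilon$-optimal route determines $\omega$ with at most $m/8\le|I|/4$ errors.

The cells of a pair $i\in I$ are at distance at least $m$ from $o$. Flipping $\omega_i$ therefore has no effect on an evaluation of length less than $m$. By (1), it changes the mean of any other evaluation by at most $\rho/(6m)$.

A learner of expected cost at most $\Lambda$ makes at most $\Lambda/m$ evaluations of length at least $m$ in expectation. The chain rule for Gaussian observations gives
$$
\overline{\mathrm{KL}}\le\frac\Lambda m\cdot\frac{\rho^2}{72m^2\sigma^2}.
$$
By (8), $\Lambda\gtrsim\sigma^2m^3/\rho^2\gtrsim\sigma^2\tau^3/\varepsilon^2$. $\square$
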